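\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ind}{\mathsf 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{Drift estimation uniformly over all observation times in the model
with two independent fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum likelihood estimators of $\theta$ in the model
$X_t=\theta t+B^{H_1}_t+B^{H_2}_t$, $\frac12<H_1\le H_2<1$, and prove that they
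converge simultaneously for all finite sets of observation times. The times may
therefore depend on the trajectory in any way. We find the exact order, in mean
square and almost surely, of the largest distance between the continuous-time
estimator and the discrete-time estimators with mesh at most $\delta$. We also
prove a law of the iterated logarithm for the largest estimation error over all
designs. The proofs rest on a deterministic bound for interpolation at
arbitrarily spaced points. It gives uniform convergence on every
$\alpha$-H\"older trajectory if $\alpha>2H_1-1$. For $\alpha<2H_1-1$ this fails.
\end{abstract}

\section{Introduction}

When a trend is estimated from a noisy record, the observation times are usually
regarded as fixed in advance. In practice they may be very irregular and may
depend on the record itself. A price, for instance, is registered when a trade
occurs. It is natural to ask how much the choice of the times can change the
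estimate.

For the process $Y_t=\theta t+W_t$ with a Wiener process $W$ the answer is
immediate. Whatever the times $0=t_0<\dots<t_N=T$, the maximum likelihood
estimator (MLE) is $Y_T/T$. If the noise has long memory, then the intermediate
observations matter, and their weights depend on the whole configuration of the
times. These weights can have either sign, and they are unbounded when some of
the times are close together.

We consider the model
\begin{equation}\label{model}
X_t=\theta t+B_t,\qquad B=B^{H_1}+B^{H_2},\qquad \tfrac12<H_1\le H_2<1,
\end{equation}
where $B^{H_1}$ and $B^{H_2}$ are independent fractional Brownian motions. Up to
a scale factor, the case $H_1=H_2$ is that of one fractional Brownian motion. A
\emph{design} is a finite set $\pi=\{0=t_0<\dots<t_N=T\}$, its mesh is
$|\pi|=\max_i(t_i-t_{i-1})$, and $\Pi_T$ is the family of all designs with last
point $T$. Let $\hat\theta_\pi$ and $\hat\theta_T$ be the MLEs based on the
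values of $X$ on $\pi$ and on $[0,T]$, respectively.

For one fractional Brownian motion, $\hat\theta_T$ is known explicitly
\cite{NVV}. The sum of a Wiener process and a fractional Brownian motion was
treated in \cite{CCK}, and the continuous-time MLE in the model \eqref{model} was
constructed in \cite{M,MV} by a transformation of the observations. The work
closest to ours is that of Mishura, Ralchenko and Shklyar \cite{MRS}, which builds
on \cite{NA}. They proved strong consistency of the discrete-time MLE along a
prescribed sequence of times $t_N\to\infty$. For $H_1\in(\frac12,\frac34]$ and
$H_2\in(H_1,1)$ their main theorem represents $\hat\theta_T$ as the integral of
an $L_2$ weight and gives its consistency. It also shows that the estimators on
the grids $\{kT/N\}$ tend to $\hat\theta_T$ in mean square, and almost surely
along $N=2^n$. No rate of approximation is given there. More recently, a
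numerical method for the weight was developed in \cite{MRY} under the same
restriction on the indices, and equidistant observations with unknown indices were
studied in \cite{AM}. For the asymptotic variance of such estimators we refer to
the survey \cite{G}. All these results concern nonrandom observation times.

Our main result is the two-sided maximal inequality
\begin{equation}\label{intro}
\E\sup_{\pi\in\Pi_T,\ |\pi|\le\delta}\bigl|\hat\theta_\pi-\hat\theta_T\bigr|^2
\asymp\frac\delta T\,\bigl(T^{2H_1-2}+T^{2H_2-2}\bigr),
\qquad 0<\delta\le T<\infty,
\end{equation}
with constants that depend only on $H_1$ and $H_2$. The supremum is inside the
expectation, and neither the number of points nor the ratios of the gaps are
restricted. As a consequence, both the consistency and the approximation in
\cite{MRS} hold almost surely and uniformly in the design, with the exact orders
$T^{H_2-1}\sqrt{\log\log T}$ and $\sqrt{\delta\log\log(1/\delta)}$. We know of no
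earlier result of this kind, even for one fractional Brownian motion with
$H>\frac12$. Indices $H_1\le\frac12$ are not considered here.

The main tool is a bound, independent of the design, for the interpolation
operator given by the conditional expectation of $B$. For polynomial splines, a
bound independent of the knots is the subject of Shadrin's theorem \cite{Sh}. For
kernel interpolation, bounds such as those of \cite{HNW} assume quasi-uniform
points. Our argument was suggested by two properties of $(-\Delta)^s$, $1<s<2$.
Its Green function on an interval is positive, by Boggio's formula \cite{DG},
while disjoint intervals interact with the opposite sign \cite{AJS}. We prove
analogues of both properties for a lattice approximation of $B$ and control the
interaction by a barrier.

Sections~\ref{sec:d} and~\ref{sec:c} describe the two estimators and state the
analytic bounds that we need. Section~\ref{sec:u} contains \eqref{intro} and its
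consequences. The analytic bounds are proved in the two appendices.

\section{The estimator for discrete-time observations}\label{sec:d}

Put $\gamma(t)=|t|^{2H_1}+|t|^{2H_2}$ and $k=\gamma''/2$. We often use the
inequalities
\begin{equation}\label{scal}
(r/u)^{2H_1}\le\gamma(r)/\gamma(u)\le(r/u)^{2H_2},\qquad 0<u\le r.
\end{equation}
For $f,g\in L_2[0,T]$ let
\[
\Gamma f(t)=\int_0^Tk(t-s)f(s)\,ds,\qquad
(f,g)=\int_0^Tg\,\Gamma f\,dt=\E\int_0^Tf\,dB\int_0^Tg\,dB,
\]
and $\|f\|^2=(f,f)$. We also write
\[
\beta=\beta_T=\sqrt{T/\gamma(T)}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on
$H_1,H_2$, and $a\asymp b$ means $cb\le a\le Cb$.

For $\pi\in\Pi_T$ let $V_\pi$ be the linear span of the indicators
$\ind_{[t_{i-1},t_i]}$. If $f\in V_\pi$, then $\int f\,dx$ is a finite sum, which
makes sense for any function $x$. There is a unique $f_x\in V_\pi$ such that
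\[
(f_x,f)=\int f\,dx\qquad\text{for all }f\in V_\pi .
\]
For $x(t)=t$ denote this element by $h_\pi$, and put
\[
I_\pi=\int_0^Th_\pi\,dt=\|h_\pi\|^2,\qquad
\hat\theta_\pi(x)=\frac1{I_\pi}\int h_\pi\,dx .
\]
The discrete-time MLE of \cite[Sect.~2]{MRS} is
$\hat\theta_\pi=\hat\theta_\pi(X)=\theta+\hat\theta_\pi(B)$. Its variance is
$1/I_\pi$. Since $(h_\pi,\ind_{[0,T]})=T$, and $(h_\pi,h_{\pi'})=I_\pi$ for
$\pi\subset\pi'$, we have
\begin{equation}\label{basic}
I_\pi\ge\frac{T^2}{\gamma(T)}=\beta^2T,\qquad
\cov(\hat\theta_\pi,\hat\theta_{\pi'})=\frac1{I_{\pi'}}\quad(\pi\subset\pi').
\end{equation}
For a given number of points, $\hat\theta_\pi$ is continuous in $\pi$. Hence all
suprema over designs below reduce to countable ones.

Define the interpolation operator by
\[
S_\pi x(t)=x(0)+(f_x,\ind_{[0,t]}),\qquad 0\le t\le T.
\]
Then $S_\pi x=x$ on $\pi$, and $S_\pi B(t)=\E(B_t\mid B_{t_1},\dots,B_{t_N})$.

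\begin{definition}
A continuous function $\omega\colon(0,\infty)\to(0,\infty)$ is an
\emph{admissible modulus} with constants $A\ge1$ and $\eta>0$ if
\begin{equation}\label{adm}
\frac{\omega(r)}r\le A\Bigl(\frac ur\Bigr)^{\eta}\frac{\omega(u)}u,\qquad
\frac{u\,\omega(u)}{\gamma(u)}\le A\Bigl(\frac ur\Bigr)^{\eta}
\frac{r\,\omega(r)}{\gamma(r)},\qquad 0<u\le r .
\end{equation}
\end{definition}

The second condition implies $\omega(u)\le A(u/r)^\eta\omega(r)$, and we set
$\omega(0)=0$. If $H_1=H_2=H$, then $r^\alpha$ is admissible exactly for
$2H-1<\alpha<1$. For $\delta>0$ and $\eps\in[0,1]$ introduce the weight
\begin{equation}\label{Om}
\Omega(t)=\bigl(1+\delta^{-1}\min(t,T-t)^+\bigr)^{\eps},\qquad t\in\mathbb R .
\end{equation}
It serves only to avoid a logarithmic loss in \eqref{intro}.

\begin{theorem}[Interpolation at arbitrary points]\label{th:int}
Let $\omega$ be admissible. There are $\eps_0\in(0,1]$ and $C$, depending only
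on $H_1,H_2,A,\eta$, with the following property. Let $T,\delta>0$,
$0\le\eps\le\eps_0$, and
\begin{equation}\label{hyp}
|x(t)-x(s)|\le\Omega(t)\,\omega(|t-s|),\qquad s,t\in[0,T].
\end{equation}
Then for every $\pi\in\Pi_T$ with $|\pi|\le\delta$,
\[
|x(t)-S_\pi x(t)|\le C\,\Omega(t)\,\omega\bigl(\dist(t,\pi)\bigr),
\qquad t\in[0,T].
\]
\end{theorem}

The proof is given in Appendix~\ref{app:B}.

\section{The estimator for continuous-time observations}\label{sec:c}

By \cite[Theorem~2]{MRS} (see also \cite{NA}), if the equation
$\Gamma h_T=\ind_{[0,T]}$ has a solution in $L_2[0,T]$, then the MLE is
\[
\hat\theta_T=\frac1{I_T}\int_0^Th_T\,dX,\qquad I_T=\int_0^Th_T\,dt,
\]
and its distribution is $\mathcal N(\theta,1/I_T)$. In this case $h_\pi$ is the
orthogonal projection of $h_T$ onto $V_\pi$ with respect to $(\cdot,\cdot)$.
Therefore
\begin{equation}\label{pyth}
\|h_T-h_\pi\|^2=I_T-I_\pi,\qquad
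\E(\hat\theta_\pi-\hat\theta_T)^2=\frac1{I_\pi}-\frac1{I_T}.
\end{equation}
We need pointwise estimates of $h_T$ that are uniform in $T$. They are collected
in the next preparatory statement, proved in Appendix~\ref{app:A}. By $h_T'$ we
mean the left derivative.

\begin{proposition}\label{pr:h}
The equation $\Gamma h_T=\ind_{[0,T]}$ has a unique solution in $L_2[0,T]$. It is
nonnegative, convex and symmetric about $T/2$, and
\begin{equation}\label{hb}
h_T(t)+t\,|h_T'(t)|\le C\beta\sqrt{t/\gamma(t)},\qquad 0<t\le T/2.
\end{equation}
Moreover, for every $\pi\in\Pi_T$,
\begin{equation}\label{Ib}
I_T\asymp\beta^2T,\qquad I_T-I_\pi\ge c\,\beta^2t_1 .
\end{equation}
\end{proposition}

By symmetry and convexity,
\begin{equation}\label{layer}
h_T=h_T(T/2)\ind_{[0,T]}
+\int_0^{T/2}|h_T'(t)|\bigl(\ind_{[0,t]}+\ind_{[T-t,T]}\bigr)\,dt,
\end{equation}
and by \eqref{hb} the integral converges absolutely in $L_2[0,T]$. For a function
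$x$ that is H\"older continuous of order greater than $H_1-\frac12$, we therefore
put
\begin{equation}\label{path}
\int h_T\,dx=h_T(T/2)\bigl(x(T)-x(0)\bigr)
+\int_0^{T/2}|h_T'(t)|\bigl(x(t)-x(0)+x(T)-x(T-t)\bigr)\,dt
\end{equation}
and $\hat\theta_T(x)=I_T^{-1}\int h_T\,dx$. For $x=B$ formula \eqref{path} gives
the Wiener integral, so $\hat\theta_T=\hat\theta_T(X)$ almost surely.

\begin{proposition}[Comparison of the two estimators]\label{pr:cmp}
Under the assumptions of Theorem~\ref{th:int},
\begin{equation}\label{cmp}
\Bigl|\int(h_T-h_\pi)\,dx\Bigr|\le
C\beta\int_0^{T/2}\frac{\Omega(t)\,\omega(t\wedge\delta)}{\sqrt{t\gamma(t)}}\,dt,
\end{equation}
where $C$ depends only on $H_1,H_2,A,\eta$. Furthermore,
\begin{equation}\label{diff}
\hat\theta_\pi(x)-\hat\theta_T(x)
=-\frac1{I_\pi}\int(h_T-h_\pi)\,dx+\frac{I_T-I_\pi}{I_\pi}\,\hat\theta_T(x).
\end{equation}
\end{proposition}

\begin{proof}
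By \eqref{adm} and \eqref{hyp}, $x$ is H\"older continuous of order $2H_1-1$, so
\eqref{path} applies. The increment of $S_\pi x$ over an interval $Q$ is
$(f_x,\ind_Q)$. Hence \eqref{layer} gives
\[
\int h_T\,d(S_\pi x)=(f_x,h_T)=(f_x,h_\pi)=\int h_\pi\,dx .
\]
The function $e=x-S_\pi x$ vanishes at $0$ and $T$. Thus
\[
\int(h_T-h_\pi)\,dx=\int h_T\,de
=\int_0^{T/2}|h_T'(t)|\bigl(e(t)-e(T-t)\bigr)\,dt .
\]
Both $t$ and $T-t$ lie within distance $t\wedge\delta$ of $\pi$, so \eqref{cmp}
follows from Theorem~\ref{th:int} and \eqref{hb}. Identity \eqref{diff} follows
from the definitions.
\end{proof}

\section{Convergence of the estimators uniformly in the design}\label{sec:u}

\subsection{The maximal inequality}

For $0<\delta\le T$ put
\[
D(T,\delta)=\sup\bigl\{|\hat\theta_\pi-\hat\theta_T|:
\pi\in\Pi_T,\ |\pi|\le\delta\bigr\}.
\]

\begin{theorem}[Uniform approximation in mean square]\label{th:max}
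For all $0<\delta\le T<\infty$,
\[
c\,\frac{\delta\,\gamma(T)}{T^3}\le\E D(T,\delta)^2
\le C\,\frac{\delta\,\gamma(T)}{T^3}.
\]
\end{theorem}

We first choose a modulus suited to the trajectories of $B$. Let
\[
\eta=\tfrac12\min\bigl(1-H_2,\,H_1-\tfrac12\bigr),\qquad
\chi(r)=\max(r/\delta,\,\delta/r),\qquad
\omega_\delta(r)=\sqrt{\gamma(r)}\,\chi(r)^\eta .
\]
By \eqref{scal}, $\omega_\delta$ is admissible with constants $1$ and $\eta$. Take
$\eps=\min(\eps_0,\eta/2)$ in \eqref{Om} and define
\[
\xi_{T,\delta}=\sup_{s,t\in[0,T],\ s\ne t}
\frac{|B_t-B_s|}{\Omega(t)\,\omega_\delta(|t-s|)}.
\]

\begin{lemma}\label{le:xi}
$\E\xi_{T,\delta}^2\le C$.
\end{lemma}

\begin{proof}
Consider the intervals $[n2^j\delta,(n+1)2^j\delta]\subset[0,T]$ with $j\in\Z$,
$n\ge0$. Let $Z_{jn}$ be the increment of $B$ over such an interval divided by its
standard deviation, and let $\zeta=\sup_{j,n}|Z_{jn}|\,((1+n)2^{|j|})^{-\eps}$.
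Bounding $\zeta^{2/\eps}$ by the corresponding sum, we get $\E\zeta^{2/\eps}\le C$.

Let $r=|t-s|$. The interval between $s$ and $t$ is exhausted by its maximal
subintervals of the above form, and there are at most two of each length
$\ell=2^j\delta\le r$. For each of them
\[
1+n\le\frac{t+r}\ell\le\Bigl(1+\frac t\delta\Bigr)\chi(r)\frac r\ell,\qquad
2^{|j|}\le\chi(r)\frac r\ell,\qquad \gamma(\ell)\le\gamma(r)\frac\ell r .
\]
Since $2\eps\le\eta\le\frac18$, it follows that
\[
|B_t-B_s|\le2\zeta\Bigl(1+\frac t\delta\Bigr)^{\eps}\sqrt{\gamma(r)}\,
\chi(r)^{2\eps}\sum_{\ell}\Bigl(\frac\ell r\Bigr)^{1/2-2\eps}
\le C\zeta\Bigl(1+\frac t\delta\Bigr)^{\eps}\omega_\delta(r).
\]
The process $B_T-B_{T-t}$ has the same law as $B$ on $[0,T]$. It gives the same
bound with $T-t$ in place of $t$ and a copy of $\zeta$ in place of $\zeta$. The
two bounds together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:max}]
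By \eqref{scal}, and because $\eta<\frac12$ and $\eps<H_1-\frac12$,
\begin{equation}\label{intg}
\int_0^{T/2}\frac{\Omega(t)\,\omega_\delta(t\wedge\delta)}{\sqrt{t\gamma(t)}}\,dt
\le2\int_0^\delta\Bigl(\frac\delta t\Bigr)^{\eta}\frac{dt}{\sqrt t}
+2\int_\delta^\infty\Bigl(\frac\delta t\Bigr)^{H_1-\eps}\frac{dt}{\sqrt t}
\le C\sqrt\delta .
\end{equation}
Apply \eqref{cmp} to $x=B/\xi_{T,\delta}$. Almost surely, for all
$\pi\in\Pi_T$ with $|\pi|\le\delta$ at once,
\begin{equation}\label{key}
\Bigl|\int(h_T-h_\pi)\,dB\Bigr|\le C\,\xi_{T,\delta}\,\beta\sqrt\delta .
\end{equation}
Taking second moments and using \eqref{pyth}, we get $I_T-I_\pi\le C\beta^2\delta$.
Now \eqref{diff} with $x=B$ and \eqref{basic} yield
\[
D(T,\delta)\le C\,\xi_{T,\delta}\frac{\sqrt\delta}{\beta T}
+C\,\frac\delta T\,|\hat\theta_T-\theta| .
\]
Here $\E(\hat\theta_T-\theta)^2\le1/(\beta^2T)$ and
$1/(\beta T)^2=\gamma(T)/T^3$. This proves the upper bound.

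By \eqref{pyth} and \eqref{Ib}, every design satisfies
\begin{equation}\label{low}
\E(\hat\theta_\pi-\hat\theta_T)^2\ge\frac{I_T-I_\pi}{I_T^2}
\ge c\,\frac{t_1\gamma(T)}{T^3}.
\end{equation}
A design with $t_1=|\pi|=\delta$ gives the lower bound.
\end{proof}

\subsection{Strong consistency and almost sure approximation}

We use the Borell--TIS inequality \cite[Theorem~2.1.1]{AT} in the following form.
Let $Y$ be the almost surely finite supremum of the absolute values of countably
many centered jointly Gaussian variables with variances at most $v$. Then
\begin{equation}\label{bor}
\mathsf P\bigl(Y>\E Y+u\sqrt v\bigr)\le e^{-u^2/2},\qquad u>0.
\end{equation}

\begin{theorem}[Uniform consistency]\label{th:cons}
For every $T>0$ we have
$\E\sup_{\pi\in\Pi_T}(\hat\theta_\pi-\theta)^2\asymp\gamma(T)/T^2$. Moreover,
\[
\limsup_{T\to\infty}\frac{T}{\sqrt{2\gamma(T)\log\log T}}\,
\sup_{\pi\in\Pi_T}|\hat\theta_\pi-\theta|=1\qquad\text{almost surely}.
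\]
\end{theorem}

\begin{proof}
Take $\delta=T$. From \eqref{path}, \eqref{hb} and \eqref{intg} we get
$|\int h_T\,dB|\le C\xi_{T,T}\beta\sqrt T$. Together with \eqref{key} and
\eqref{basic}, this gives the pathwise bound
\[
\frac T{\sqrt{\gamma(T)}}\,|\hat\theta_\pi-\theta|\le C\,\xi_{T,T},
\qquad \pi\in\Pi_T .
\]
The upper bound in mean square follows from Lemma~\ref{le:xi}. Let $Y_n$ be the
supremum of the left-hand side over $T\in[2^{n-1},2^n]$ and $\pi\in\Pi_T$. For
these $T$ we have $\xi_{T,T}\le C\xi_{2^n,2^n}$, so $\E Y_n\le C$. By
\eqref{basic}, inequality \eqref{bor} holds for $Y_n$ with $v=1$. The
Borel--Cantelli lemma gives $\limsup_nY_n/\sqrt{2\log n}\le1$ almost surely. Thus
the upper limit in the theorem is at most $1$.

For $\pi=\{0,T\}$ we have $\hat\theta_\pi-\theta=B_T/T$. This gives the lower
bound in mean square. It also shows that the upper limit is at least $1$, by the
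law of the iterated logarithm
$\limsup_{T\to\infty}|B^H_T|/\sqrt{2T^{2H}\log\log T}=1$, see \cite{O}. Indeed,
$B^{H_1}$ is negligible if $H_1<H_2$, and $B/\sqrt2$ is a fractional Brownian
motion if $H_1=H_2$.
\end{proof}

\begin{theorem}[Uniform almost sure approximation]\label{th:as}
For every $T>0$, almost surely,
\[
c\,\frac{\gamma(T)}{T^3}\le
\limsup_{\delta\to0}\frac{D(T,\delta)^2}{\delta\log\log(1/\delta)}
\le C\,\frac{\gamma(T)}{T^3}.
\]
\end{theorem}

\begin{proof}
Let $q\ge2$ be an integer, $\delta_n=Tq^{-n}$, and let $\pi_n$ be the equidistant
design with step $\delta_n$. By Theorem~\ref{th:max} and \eqref{low},
\[
v_n:=\E(\hat\theta_{\pi_n}-\hat\theta_T)^2\asymp\E D(T,\delta_n)^2
\asymp\delta_n\gamma(T)/T^3 .
\]
Fix $q$, depending only on $H_1,H_2$, so large that $v_{n+1}\le v_n/2$.

By \eqref{bor} with $u=2\sqrt{\log n}$, almost surely
$D(T,\delta_n)\le C\sqrt{v_n\log n}$ for all large $n$. Since $D$ is monotone in
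$\delta$, the upper bound follows.

By \eqref{basic} and \eqref{pyth}, the centered Gaussian variables
$Z_n=\hat\theta_{\pi_n}-\hat\theta_{\pi_{n+1}}$ are independent and have variances
$v_n-v_{n+1}\ge v_n/2$. By the second Borel--Cantelli lemma, almost surely
$Z_n^2\ge\frac12v_n\log n$ infinitely often. As $|Z_n|\le2D(T,\delta_n)$, this
gives the lower bound.
\end{proof}

\begin{corollary}\label{cor}
Let $\pi_n\in\Pi_{T_n}$ be any designs. They need not be nested, and they may
depend on the whole trajectory of $X$. Let $\hat\theta_{\pi_n}$ be computed by
the formula of Section~\ref{sec:d}.
\begin{enumerate}
\item If $T_n\to\infty$, then
$\hat\theta_{\pi_n}-\theta=O\bigl(T_n^{H_2-1}\sqrt{\log\log T_n}\bigr)$ almost
surely.
\item If $T_n=T$ is a fixed number and $|\pi_n|\to0$, then
$\hat\theta_{\pi_n}-\hat\theta_T=O\bigl(\sqrt{|\pi_n|\log\log(1/|\pi_n|)}\bigr)$
almost surely.
\end{enumerate}
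\end{corollary}

\begin{remark}
In particular, the estimators on the grids $\{kT/N\}$ from \cite{MRS} converge
almost surely along the whole sequence, at the rate $\sqrt{N^{-1}\log\log N}$. A
variance bound combined with the Borel--Cantelli lemma would give convergence in
Corollary~\ref{cor} only for nonrandom designs, and only under conditions such as
$T_n^{2H_2-2}\log n\to0$ or $|\pi_n|\log n\to0$.
\end{remark}

\subsection{H\"older continuous trajectories}

Uniform convergence is in fact a property of the individual trajectory. In this
subsection $T$ is fixed, and constants may also depend on $T$ and $\alpha$.

\begin{theorem}[The critical H\"older exponent]\label{th:hol}
Let $0<\alpha<1$.
\begin{enumerate}
\item If $\alpha>2H_1-1$, then for all $x\in C^\alpha[0,T]$ and $\pi\in\Pi_T$,
\[
|\hat\theta_\pi(x)-\hat\theta_T(x)|\le C\,\|x\|_{C^\alpha}\,|\pi|^{\alpha-H_1+1/2}.
\]
\item If $\alpha<2H_1-1$, then for all $x$ in a dense $G_\delta$ subset of
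$C^\alpha[0,T]$ we have $\sup_{|\pi|\le\delta}|\hat\theta_\pi(x)|=\infty$ for
every $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The modulus equal to $r^\alpha$ for $r\le T$ and to
$T^\alpha\sqrt{\gamma(r)/\gamma(T)}$ for $r>T$ is admissible. With $\eps=0$ and
$\delta=|\pi|$, the right-hand side of \eqref{cmp} is at most
\[
C\int_0^\infty t^{-1/2-H_1}(t\wedge\delta)^\alpha\,dt=C\delta^{\alpha-H_1+1/2}.
\]
It remains to use \eqref{diff} together with $I_T-I_\pi\le C\delta$ and
$|\hat\theta_T(x)|\le C\|x\|_{C^\alpha}$.

2. Fix $\pi$ with $|\pi|\le\delta$ and write
$\int h_\pi\,dx=\sum_{i=0}^N\mu_ix(t_i)$. Then $\sum\mu_i=0$,
$\sum\mu_it_i=I_\pi$ and $\Gamma h_\pi(t)=-\frac12\sum_j\mu_j\gamma'(t-t_j)$.
Since $\gamma'$ is odd,
\[
\sum_i\mu_it_i\,\Gamma h_\pi(t_i)
=-\frac14\sum_{i,j}\mu_i\mu_j(t_i-t_j)\gamma'(t_i-t_j)
=\sum_{l=1}^2H_l\var\int h_\pi\,dB^{H_l}<I_\pi .
\]
Hence the continuous function $R=1-\Gamma h_\pi$ is nonzero at some $t_i>0$.

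For small $\tau>0$ let $\pi'=\pi\cup\{t_i-\tau\}$ and $b=\ind_{[t_i-\tau,t_i]}$.
Let $b^\perp$ be the component of $b$ orthogonal to $V_\pi$. Then
$h_{\pi'}=h_\pi+pb^\perp$, where
\[
|p|=\frac{|(h_T-h_\pi,b)|}{\|b^\perp\|^2}
\ge\frac1{\gamma(\tau)}\Bigl|\int_{t_i-\tau}^{t_i}R\,dt\Bigr|
\sim|R(t_i)|\,\tau^{1-2H_1},\qquad\tau\to0 .
\]
The functions $x_\tau(t)=\tau^{\alpha-1}(\tau-|t-t_i+\tau|)^+$ are bounded in
$C^\alpha$ and vanish on $\pi$. Therefore
$|\hat\theta_{\pi'}(x_\tau)|=|p|\tau^\alpha/I_{\pi'}\ge|p|\tau^\alpha/I_T\to\infty$.
So the linear functionals $\hat\theta_{\pi'}(\cdot)$ with $|\pi'|\le\delta$ have
unbounded norms. Apply the Banach--Steinhaus theorem for each $\delta=1/n$ and
intersect the resulting dense $G_\delta$ sets.
\end{proof}

\begin{remark}
The case $\alpha=2H_1-1$ is left open. Since $2H_1-1<H_1$, the trajectories of $X$
are covered by the first statement for all the Hurst indices considered.
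\end{remark}

\appendix

\section{Integral equation with a sum of two power kernels}\label{app:A}

Here we prove Proposition~\ref{pr:h}. Convexity comes from a theorem of Schied and
Strehle. The size of the solution is found by comparing it with its dilation, in
the spirit of the difference quotient method of Savar\'e \cite{Sa}.

For every interval $Q\subset[0,T]$ of length $\tau$ and every $f\in L_2[0,T]$,
\begin{equation}\label{dual}
\Bigl|\int_Qf\,dt\Bigr|\le\frac{C\tau}{\sqrt{\gamma(\tau)}}\,\|f\| .
\end{equation}
Indeed, for $H=H_1$ and for $H=H_2$, the Fourier transforms satisfy
\[
\|f\|^2\ge c\int|\hat f|^2|\lambda|^{1-2H}d\lambda,\qquad
\int|\hat\ind_Q|^2|\lambda|^{2H-1}d\lambda=C\tau^{2-2H}.
\]
By the Parseval identity and the Cauchy--Schwarz inequality,
$|\int_Qf|\le C\tau^{1-H}\|f\|$. The better of these two bounds gives
\eqref{dual}. In particular, $\Gamma$ is injective.

\subsection{Existence and the upper bounds}

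Let $\rho>0$ and let $k_0$ be a bounded nonconstant completely monotone function.
The main theorem of \cite{SS} states that the minimizer of
$\rho\int f^2+\iint k_0(|t-s|)f(s)f(t)\,ds\,dt$ over $f\in L_2[0,T]$ with
$\int f=1$ has the form $\sum_na_n(t-T/2)^{2n}$ with all $a_n\ge0$. This minimizer
is a positive multiple of $(\rho+\Gamma_0)^{-1}\ind_{[0,T]}$, where $\Gamma_0$ is
the operator with kernel $k_0$.

Take $k_0(t)=k(t+1/n)$ and let $n\to\infty$. Then $\Gamma_0\to\Gamma$ in operator
norm. The nonnegative convex symmetric functions form a closed subset of
$L_2[0,T]$, so $h=(\rho+\Gamma)^{-1}\ind_{[0,T]}$ is such a function.

Put $\|f\|_\rho^2=\rho\int f^2+\|f\|^2$ and $I=\int h=\|h\|_\rho^2$. By
\eqref{dual} with $Q=[0,T]$, we have $I\le C\beta^2T$. For $0<\tau\le T/2$ let
$q=1-\tau/T$ and $h^q(t)=h(t/q)\ind_{[0,qT]}(t)$. By the equation for $h$,
\begin{equation}\label{dil}
\|h-h^q\|_\rho^2=I-2qI+\|h^q\|_\rho^2 .
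\end{equation}
The dilation multiplies the three terms of $\|h\|_\rho^2$ by $q$, $q^{2H_1}$ and
$q^{2H_2}$. Hence $\|h-h^q\|^2\le(1-q)I\le C\beta^2\tau$. Since $h^q=0$ on
$(T-\tau,T]$, monotonicity and \eqref{dual} give
\[
\tau h(\tau)\le\int_{T-\tau}^T(h-h^q)\,dt\le C\tau\beta\sqrt{\tau/\gamma(\tau)} .
\]

This bound for $h$ does not depend on $\rho$, and it is square integrable because
$\sqrt{\tau/\gamma(\tau)}\le\tau^{1/2-H_1}$. Along some sequence $\rho\to0$ the
convex functions $h$ therefore converge locally uniformly on $(0,T)$ and in
$L_2[0,T]$. Their limit $h_T$ solves $\Gamma h_T=\ind_{[0,T]}$ and satisfies the
same bounds. By convexity, $\frac t2|h_T'(t)|\le h_T(t/2)$ for $t\le T/2$, which
completes the proof of \eqref{hb}. Finally, $I_T\ge\beta^2T$ by \eqref{pyth} and
\eqref{basic}.

\subsection{The lower bound}

Now let $h=h_T$. By \eqref{dil} with $\rho=0$ and Bernoulli's inequality,
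\[
\|h-h^q\|^2\ge(1-2q+q^{2H_2})I_T\ge(2-2H_2)(1-q)I_T\ge c\beta^2\tau .
\]
For an interval $Q\subset[0,T]$ of length $t$ we have
$\|\ind_Q-\ind_{qQ}\|\le2\sqrt{\gamma(t\wedge\tau)}$, because the dilation moves
each endpoint by at most $\tau$. So \eqref{layer} yields
\[
c\beta\sqrt\tau\le2h(T/2)\sqrt{\gamma(\tau)}
+4\int_0^{T/2}|h'(t)|\sqrt{\gamma(t\wedge\tau)}\,dt .
\]
Let $K\ge1$ and $K\tau\le T/2$. By \eqref{hb} and \eqref{scal}, the first term and
the part of the integral outside $[\tau/K,K\tau]$ together are at most
$CK^{1/2-H_1}\beta\sqrt\tau$. Fix $K$ so large that this is at most half of the
left-hand side. Since $|h'|$ does not increase on $(0,T/2]$, the remaining part is
at most $4K\tau|h'(\tau/K)|\sqrt{\gamma(\tau)}$. Consequently,
\[
|h'(t)|\ge\frac{c\beta}{\sqrt{t\gamma(t)}},\qquad 0<t\le\frac T{2K^2}.
\]
Given $\pi$, take $\tau=t_1/(4K^2)$. The function $h_\pi$ is constant on
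$[0,2\tau]$, so by \eqref{dual}
\[
\tau^2|h'(2\tau)|\le\int_0^\tau(h-h_\pi)\,dt-\int_\tau^{2\tau}(h-h_\pi)\,dt
\le\frac{C\tau}{\sqrt{\gamma(\tau)}}\,\|h-h_\pi\| .
\]
Thus $\|h-h_\pi\|^2\ge c\beta^2t_1$, and \eqref{Ib} is proved.\qed

\section{Boundedness of the interpolation operator}\label{app:B}

We prove Theorem~\ref{th:int} in five steps. In this appendix we allow
$\gamma(r)=a_1|r|^{2H_1}+a_2|r|^{2H_2}$ with any $a_1,a_2>0$, and still write
$k=\gamma''/2$. Constants depend only on $H_1,H_2,A,\eta$, and not on $a_1,a_2$.

\subsection{Reduction to a lattice}

For sequences on $\Z$ let $\Delta y(i)=y(i+1)-2y(i)+y(i-1)$. Put
$\kappa(j)=k(|j|+1)$. Since $k$ is completely monotone,
$\kappa(j)=\int\rho^{|j|}\sigma(d\rho)$ for a finite positive measure $\sigma$ on
$(0,1)$. Thus $\kappa$ is the sequence of Fourier coefficients of the integrable
function
\begin{equation}\label{m}
m(\lambda)=\int\frac{1-\rho^2}{(1-\rho)^2+\rho z}\,\sigma(d\rho),\qquad
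z=2-2\cos\lambda,
\end{equation}
which is bounded away from zero. The lattice analogue of $\gamma$ is
$\Lambda(j)=\sum_{i,i'=1}^{|j|}\kappa(i-i')$. It satisfies
\begin{equation}\label{La}
\Delta\Lambda=2\kappa,\qquad
\Lambda(j)-\Lambda(j-1)=\sum_{|i|<j}\kappa(i)\asymp\frac{\gamma(j)}j\quad(j\ge1).
\end{equation}

Let the design $\pi$ consist of integers. Since $\kappa$ is positive definite,
there is a unique sequence $s$ on $\Z$ such that $s=x$ on $\pi$ and
\begin{equation}\label{s}
s(j)-s(j-1)=(\kappa*f)(j),\qquad j\in\Z,
\end{equation}
for some $f$ that is constant on each $(t_{i-1},t_i]$ and vanishes outside $(0,T]$.

\begin{proposition}\label{pr:lat}
Theorem~\ref{th:int} holds for integer designs and integer $t$ if $S_\pi x$ is
replaced by $s$.
\end{proposition}

This proposition implies Theorem~\ref{th:int}. To see this, let $n$ be large and
apply the proposition on $[0,n]$ to the functions $\gamma(Tr/n)$, $\omega(Tr/n)$
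and $\frac12x(Tr/n)$. Use the design $\{\lfloor nt_i/T\rfloor\}$ and the mesh
bound $2n\delta/T$. Conditions \eqref{adm} are unchanged by this scaling, and
doubling $\delta$ changes $\Omega$ by a factor of at most $2$.

The corresponding $\Lambda(j)$ is a Riemann sum for $\int_0^r\int_0^rk(t-t')\,dt\,dt'$,
and it tends to $\gamma(r)$ whenever $T|j|/n\to r$. The value
$s(\lfloor nt/T\rfloor)$ is obtained from finitely many values of $\Lambda$ by
the same $N\times N$ linear system that gives $S_\pi x(t)$ from the values of
$\gamma$. The limiting matrix is nonsingular. Hence
$s(\lfloor nt/T\rfloor)\to\frac12S_\pi x(t)$, and the bound passes to the limit.

The rest of the appendix proves Proposition~\ref{pr:lat}.

\subsection{The inverse of the covariance operator}

\begin{lemma}\label{le:nu}
There is a summable, nonnegative, nonincreasing and convex sequence $\nu(j)$,
$j\ge1$, such that
\[
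\frac1{m(\lambda)}=2\sum_{j\ge1}\nu(j)(1-\cos j\lambda),\qquad
\nu(j)\le\frac C{\gamma(j)} .
\]
\end{lemma}

\begin{proof}
The right-hand side of \eqref{m} is a Stieltjes function of $z>0$, and it tends to
$\sum_j\kappa(j)=\infty$ as $z\to0$. The reciprocal of a nonzero Stieltjes function
is a complete Bernstein function \cite[Theorems~6.2 and~7.3]{SSV}. This means that
\[
\frac1m=bz+\int_{(0,\infty)}\frac z{z+r}\,\sigma_1(dr)
\]
with $b\ge0$ and a positive measure $\sigma_1$; the constant term is zero. Write
$r=(1-\rho)^2/\rho$ with $0<\rho<1$. Then
\[
\frac z{z+r}=2\,\frac{1-\rho}{1+\rho}\sum_{j\ge1}\rho^j(1-\cos j\lambda).
\]
So $\nu(j)=b\ind_{\{j=1\}}+\int\frac{1-\rho}{1+\rho}\rho^j\sigma_1(dr)$ gives the
representation, and this sequence is nonnegative, nonincreasing and convex.
Integration in $\lambda$ shows that it is summable.

Take $\lambda=1/j$ and $v=j(1-\rho)$. The integrand in \eqref{m} is at least
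$jv/(1+v^2)\ge jve^{-v}\ge j(\rho^j-\rho^{2j})$. Hence
$m(1/j)\ge j(\kappa(j)-\kappa(2j))\ge c\gamma(j)/j$. On the other hand,
\[
\frac1{m(1/j)}\ge2\nu(j)\sum_{i=1}^j\bigl(1-\cos(i/j)\bigr)\ge cj\nu(j).
\]
These two inequalities give the bound for $\nu$.
\end{proof}

Define
\[
\Phi y(i)=\sum_{j\ne0}\nu(|j|)\bigl(y(i)-y(i+j)\bigr),\qquad \Psi y=-\Phi\Delta y .
\]
The first operator acts on bounded sequences, and the second on sequences with
bounded second differences. Their symbols are $1/m$ and $z/m$. Thus both are
positive definite on finitely supported sequences, and $\Phi\kappa=\ind_{\{0\}}$.
The operator $\Psi$ annihilates polynomials of degree at most two.

Let $\psi$ be the even convolution kernel of $\Psi$. Then
\[
\psi(j)=\Delta\nu(j)\ge0\quad(j\ge2),\qquad
\nu(d)=\sum_{j>d}(j-d)\psi(j)\quad(d\ge1).
\]
Summing the last identity over $d$ gives $\sum j^2|\psi(j)|<\infty$. The same
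identity gives
\begin{equation}\label{tail}
\sum_{j>d}j\,\psi(j)\le2\nu(\lceil d/2\rceil)\le\frac C{\gamma(d)},\qquad d\ge1 .
\end{equation}
The formula $\Psi y=\psi*y$ holds whenever $\Delta y$ is bounded. Indeed,
multiplying $y$ by a smooth cutoff at scale $M$ keeps the second differences
bounded uniformly in $M$, and dominated convergence applies to both sides as
$M\to\infty$.

\subsection{Positivity on an interval}

\begin{lemma}\label{le:pos}
If $J$ is a finite set of consecutive integers, then the inverse of the matrix
$\Psi_J=(\psi(i-j))_{i,j\in J}$ has nonnegative entries.
\end{lemma}

\begin{proof}
For $n\ge0$ let $u_n$ be the sequence supported in $\{0,\dots,n\}$ with $u_n(0)=1$
and $\Psi u_n=0$ on $\{1,\dots,n\}$. Put $p_n=\Psi u_n(0)=\sum u_n\Psi u_n>0$. The
Levinson recursion \cite{L}, which is verified by applying $\Psi$, reads
\[
u_{n+1}(j)=u_n(j)-\frac{\Psi u_n(n+1)}{p_n}\,u_n(n+1-j).
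\]

We show by induction that $u_n\ge0$. This is clear for $n=0$. Suppose that
$u_n\ge0$ and put $g=\Phi u_n$. Since $\Delta g=-\Psi u_n$, the sequence $g$ is
affine on $\{0,\dots,n+1\}$. It is positive somewhere in $\{0,\dots,n\}$, because
$\sum u_ng>0$. For $j>n$ we have $g(j)=-\sum_iu_n(i)\nu(j-i)$, so $g(n+1)\le0$ and
$g(n+2)\ge g(n+1)$. Thus $g$ has negative slope up to $n+1$, and
$\Delta g(n+1)>0$. This means that $\Psi u_n(n+1)<0$, and so $u_{n+1}\ge0$.

We may assume that $J=\{1,\dots,n\}$. The vectors $v_i=u_{n-i}(\cdot-i)$,
$i\in J$, are orthogonal with respect to $\Psi_J$, since $\Psi v_i$ vanishes on
the support of $v_{i'}$ for $i'>i$. Hence
$\Psi_J^{-1}=\sum_iv_iv_i^\top/p_{n-i}$, which has nonnegative entries.
\end{proof}

\subsection{A barrier}

Let $\varphi$ be the odd sequence with
\[
\varphi(j)=\frac{\omega(j)}{j\gamma(j)},\qquad j\ge1 .
\]
It is summable, since $\omega(j)=O(j)$ and $2H_1>1$. Put
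\[
G(i)=\frac12\sum_{j\ge1}\varphi(j)\bigl(\Lambda(i+j)-\Lambda(i-j)\bigr),
\qquad i\in\Z.
\]

\begin{lemma}\label{le:G}
The sequence $G$ is odd, and $\Psi G=\varphi$. On $\{0,1,2,\dots\}$ it is
nondecreasing and concave, and $G\asymp\omega$ there.
\end{lemma}

\begin{proof}
For $i,j\ge1$, \eqref{La} gives
$\Lambda(i+j)-\Lambda(i-j)\asymp(i\wedge j)\,\gamma(i\vee j)/(i\vee j)$. Therefore
\[
G(i)\asymp\frac{\gamma(i)}i\sum_{j\le i}\frac{\omega(j)}{\gamma(j)}
+i\sum_{j>i}\frac{\omega(j)}{j^2}\asymp\omega(i).
\]
In the last step the upper bound follows from \eqref{adm}, and the lower bound
comes from the terms with $i<j\le2i$.

Next, $-\Delta G=\kappa*\varphi$ by \eqref{La}, so
$\Psi G=(\Phi\kappa)*\varphi=\varphi$. For $i\ge1$,
\[
(\kappa*\varphi)(i)=\sum_{j\ge1}\varphi(j)\bigl(\kappa(i-j)-\kappa(i+j)\bigr)\ge0 .
\]
Hence $G$ is concave on the nonnegative integers. Being nonnegative there, it is
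nondecreasing.
\end{proof}

Let $a<b$ be integers and $J=\{a+1,\dots,b-1\}$. For $i\in J$ put
\[
d(i)=\min(i-a,\,b-i),\qquad
R_J(i)=\sum_{j\notin[a,b]}\psi(i-j)\,G\bigl(\dist(j,[a,b])\bigr).
\]
In this sum $|i-j|>d(i)\ge1$, so all the terms are nonnegative. By concavity of
$G$ and \eqref{tail},
\begin{equation}\label{R}
R_J(i)\le2\,\frac{G(d(i))}{d(i)}\sum_{j>d(i)}j\,\psi(j)\le C_1\varphi(d(i)).
\end{equation}

\begin{lemma}\label{le:bar}
If a vector $U$ on $J$ satisfies $|\Psi_JU(i)|\le\varphi(d(i))+R_J(i)$ for all
$i\in J$, then $|U(i)|\le G(d(i))$ for all $i\in J$.
\end{lemma}

\begin{proof}
Let $\ell=b-a$ and $g=G(\ell+1)-G(\ell)\ge0$. Define
\[
W(i)=G(i-a)+G(b-i)-G(\ell)+g\,\frac{(i-a)(b-i)}\ell,\qquad i\in\Z .
\]
This sequence is symmetric about $(a+b)/2$ and vanishes at $a$ and $b$. By
Lemma~\ref{le:G},
\[
\Psi W(i)=\varphi(i-a)+\varphi(b-i)\ge\varphi(d(i)),\qquad i\in J.
\]
Concavity gives $G(\ell)-G(\ell-u)\ge gu$ for $0\le u\le\ell$, and
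$G(\ell+u)-G(\ell)\le gu$ for $u\ge0$. In these respective ranges we obtain
\[
W(a+u)\le G(u),\qquad W(a-u)\le-G(u).
\]
By symmetry, $W(i)\le G(d(i))$ on $J$, and $W(j)\le-G(\dist(j,[a,b]))$ outside
$[a,b]$. Hence for $i\in J$,
\[
\Psi_JW(i)=\Psi W(i)-\sum_{j\notin[a,b]}\psi(i-j)W(j)
\ge\varphi(d(i))+R_J(i)\ge|\Psi_JU(i)| .
\]
Lemma~\ref{le:pos} now gives $|U|\le W$ on $J$.
\end{proof}

\subsection{The proof of boundedness}

We may assume that $x(0)=0$. Let $y$ be the piecewise linear interpolant of $x$ at
the points of $\pi$, extended by constants outside $[0,T]$. For an integer $M>T$
put $Z=\pi\cup\{i\in\Z:|i|\ge M\}$ and $d(i)=\dist(i,Z)$. Let $U=U_M$ be the
unique solution of the finite linear system
\begin{equation}\label{U}
U=0\ \text{ on }Z,\qquad \Psi U=\Psi y\ \text{ on }\Z\setminus Z .
\end{equation}
The set $\Z\setminus Z$ splits into cells $J=\{a+1,\dots,b-1\}$ with $a,b\in Z$.
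Put $\Omega_J=\Omega(a)$. The cells inside $[0,T]$ have $b-a\le\delta$, and
$\Omega=1$ on the other cells. So on $[a,b]$ the function $\Omega$ differs from
$\Omega_J$ by a factor of at most $2$.

\emph{The right-hand side.} Fix $i\in J$ and write $d=d(i)$. Let $y_J$ be the
affine function that coincides with $y$ on $[a,b]$. By \eqref{hyp} and
\eqref{adm}, its slope is at most $A\Omega_J\omega(d)/d$ in absolute value.

For $j>b$ we have $|y(j)-y(b)|\le C\Omega_JG(j-b)$. The left-hand side is zero if
$b\ge T$. Otherwise the bound holds for $j\in\pi$ by \eqref{hyp}, and it extends
to all $j$ because $G$ is concave and nondecreasing. Also
$G(j-b)\le G(j-i)\le(j-i)G(d)/d$. The case $j<a$ is symmetric. Thus
\[
|y(j)-y_J(j)|\le C\,\Omega_J\,\frac{\omega(d)}d\,|j-i|,\qquad j\in\Z,
\]
and the left-hand side vanishes for $|j-i|\le d$. Since $\Psi y_J=0$,
\eqref{tail} gives
\begin{equation}\label{rhs}
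|\Psi y(i)|\le C_2\,\Omega_J\,\varphi(d(i)).
\end{equation}

\emph{Comparison of different cells.} Let $j$ belong to a cell $J'\ne J$, and let
$u=\dist(j,[a,b])$, so that $d(j)\le u$. We claim that, for $\eps_0$ small enough,
\begin{equation}\label{cells}
\Omega_{J'}\,G(d(j))\le\Bigl(1+\frac1{2C_1}\Bigr)\Omega_J\,G(u).
\end{equation}
If $J'$ lies outside $[0,T]$, this is clear, because $\Omega_{J'}=1\le\Omega_J$.
Otherwise $\Omega_{J'}\le(3+u/\delta)^\eps\Omega_J$ by \eqref{Om}, and
$d(j)\le\delta$. Lemma~\ref{le:G} and \eqref{adm} then give
$G(d(j))\le G(u)\min(1,C(\delta/u)^\eta)$. The claim follows, since
\[
\sup_{r>0}\,(3+r)^\eps\min(1,Cr^{-\eta})\to1\qquad\text{as }\eps\to0 .
\]

\emph{The estimate for $U$.} Let $K$ be the maximum of
$|U(i)|/(\Omega_JG(d(i)))$ over all cells $J$ and all $i\in J$. It is finite, as
there are finitely many such $i$. By \eqref{U}, for $i\in J$,
\[
\Psi_JU(i)=\Psi y(i)-\sum_{j\notin[a,b]}\psi(i-j)U(j).
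\]
By \eqref{R}, $R_J\le\frac{C_1}{C_1+1}(\varphi(d)+R_J)$. Using \eqref{rhs} and
\eqref{cells}, we obtain on $J$
\[
|\Psi_JU|\le C_2\Omega_J\varphi(d)+K\Bigl(1+\frac1{2C_1}\Bigr)\Omega_JR_J
\le\Omega_J\Bigl(C_2+\frac{C_1+\frac12}{C_1+1}\,K\Bigr)\bigl(\varphi(d)+R_J\bigr).
\]
Lemma~\ref{le:bar}, applied in every cell, gives
\[
K\le C_2+\frac{C_1+\frac12}{C_1+1}\,K,\qquad\text{that is,}\qquad
K\le2C_2(C_1+1).
\]
Therefore, uniformly in $M$ and $\pi$,
\begin{equation}\label{UM}
|U_M(i)|\le C\,\Omega(i)\,\omega(\dist(i,\pi)),\qquad 0\le i\le T .
\end{equation}

\emph{The limit $M\to\infty$.} Let $\mathcal H$ consist of the real sequences $v$
with $v(0)=0$ whose increments $v(j)-v(j-1)$ are the Fourier coefficients of some
$\tilde v\in L_2(d\lambda/m)$. It is a Hilbert space with the inner product
\[
\mathcal E(v,w)=\frac1{2\pi}\int_{-\pi}^{\pi}\tilde v\,\overline{\tilde w}\,
\frac{d\lambda}m .
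\]
Point evaluations are continuous on $\mathcal H$, because $m$ is integrable. Let
$\mathcal H_0$ be the closed subspace of sequences that vanish on the design.

By \eqref{s}, $s\in\mathcal H$ and $\mathcal E(s,w)=\sum_jf(j)(w(j)-w(j-1))$,
which is zero for $w\in\mathcal H_0$. Hence $y-s$ is the orthogonal projection of
$y$ onto $\mathcal H_0$. For finitely supported $w\in\mathcal H_0$, summation by
parts gives $\mathcal E(y-U_M,w)=\sum w\,\Psi(y-U_M)$. So, by \eqref{U}, $U_M$ is
the orthogonal projection of $y$ onto the subspace of $\mathcal H_0$ formed by
the sequences supported in $(-M,M)$.

The union of these subspaces is dense in $\mathcal H_0$. Indeed, trigonometric
polynomials are dense in $L_2(d\lambda/m)$, so the sequences with finitely many
nonzero increments are dense in $\mathcal H$. Such a sequence can be brought to
zero linearly in $n$ steps on each side. As $1/m$ is bounded, the squared norm of
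this change is $O(1/n)$. Finally, if finitely supported sequences converge to an
element of $\mathcal H_0$, then their values on the design tend to zero and can be
replaced by zeros.

It follows that $U_M\to y-s$ pointwise, so $y-s$ satisfies the bound \eqref{UM}.
The same bound holds for $x-y$: compare both functions with their common value at
the nearest point of the design, and use \eqref{hyp} and the estimate of the
slope of $y$. Adding the two bounds proves Proposition~\ref{pr:lat}, and with it
Theorem~\ref{th:int}.\qed

\end{document}
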